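# Feature Learning Can Amplify Bias Without Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A model amplifies bias when training on two groups together produces a larger gap in test error than training on each separately. Existing theory describes this effect for linear and fixed-feature models. We prove that a fully trained one-hidden-layer ReLU network amplifies bias through a different mechanism, whose effect can be total and permanent.

Suppose that an easy group and a hard group use disjoint features, and that gradient flow starts from a small initialization with, for instance, positive hidden biases. If the easy group's share exceeds a threshold proportional to the halfspace discrepancy of the hard group, it pushes the kink of every neuron away from the hard group. The network is then exactly affine on that group at all later times, however large the width and the sample. We also prove that the network learns a broad family of hard groups when it sees them alone.

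Consequently, for any group proportions, there are noiseless tasks on which separate networks have error at most $\varepsilon$ on both groups, while the pooled network is perfect on one group and within $\varepsilon$ of chance on the other. Freezing the hidden layer prevents the failure. Later fine-tuning on the hard group does not repair it. The threshold is sharp up to a constant factor.

## 1 Introduction

Unequal performance across groups is usually traced to the data: one group is under-represented, its labels are noisy, or a spurious feature misleads the model. Bell & Sagun (2023) found that neural networks also widen disparities on balanced data without such defects. They hypothesized that simplicity bias is responsible, so that a network serves the group it finds easy at the expense of the group it finds hard.

Subramonian et al. (2025) gave a precise theory of this amplification for ridge regression, with and without random projections. They cautioned that the mechanisms could differ in nonlinear networks. The distinction matters, because a model with fixed features has no representation that one group could take from another. For example, when two groups use disjoint features, classical ridge regression splits into two independent problems. With matched penalties, it amplifies nothing.

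We ask whether feature learning alone can make a network fail on a group that it would otherwise learn, and whether more data, more neurons or more training would then help. We show that the network can fail completely, even with disjoint features, and that none of these remedies need work.

### 1.1 Main Contributions

We study one-hidden-layer ReLU networks with all parameters trained by gradient flow on the logistic loss.

- **Permanent collapse.** We give an explicit condition under which the easy group makes every neuron affine on the hard group forever (Theorem 3.1). The result is deterministic and uniform in width and sample size. It needs no generative model for the hard group.
- **Unbounded amplification.** Trained alone, the network learns every sufficiently tight clustered task with a transitive symmetry, including XOR and all parities (Theorem 3.2). Hence the disparity can be arbitrarily close to $0$ for separate models and to $1/2$ for the pooled model (Corollary 4.1).
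- **Feature learning is the cause.** On the same pooled data, the network learns both groups if its hidden layer is frozen (Proposition 4.1).
- **A threshold of the right order.** The critical share of the easy group is determined up to a constant factor (Proposition 5.1). This share can be arbitrarily small.

### 1.2 Related Work

**Bias amplification.** Mannelli et al. (2024), Jain et al. (2024) and Subramonian et al. (2025) analyze group disparities in linear and random-projection models. Moisescu-Pareja & Dohmatob (2026) and Wu et al. (2026) give further risk formulas for heterogeneous data. The features are fixed in all of these works.

**Shortcut learning.** A simple feature can suppress a complex one when both predict the labels of the same examples (Shah et al., 2020; Pezeshki et al., 2021). LaBonte & Muthukumar (2026) prove this for ReLU networks trained by SGD on XOR with a spurious coordinate, for a vanishing minority and a logarithmic time horizon. In our setting, the easy features say nothing about the hard examples. The hard group can be the majority, and the horizon is infinite.

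**Dynamics from small initialization.** Early alignment of neurons was described by Maennel et al. (2018). Our easy group satisfies a quantitative form of the orthogonal separability studied by Phuong & Lampert (2021) and Min et al. (2024), and our first lemma uses their monotonicity idea.

The closest result is due to Boursier & Flammarion (2025). They show that arbitrarily wide networks converge to the least-squares line on a three-point regression problem with positive labels. Holzmüller & Steinwart (2022) prove inconsistency by showing that kinks fail to reach the data. Lyu et al. (2021) use added examples to steer a network toward a suboptimal linear separator. Sandbrink et al. (2026) discuss always-active neurons as traps.

Thus it is known that a ReLU network can end up linear. We prove that one group can force this outcome on a general class of other groups, including groups that are provably learned in isolation. The main difficulty is the infinite horizon: the weights diverge under the logistic loss, while the hard group's residuals never become small.

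## 2 Preliminaries

### 2.1 Data Distributions

Inputs lie in $\mathbb R^{d_1}\times\mathbb R^{d_2}$ and labels in $\{\pm1\}$. Group 1 (easy) has distribution $P_1$, with inputs in the first factor. Group 2 (hard) has distribution $P_2$, with inputs in the second. We write $\tilde x=(x,1)$, omit zero blocks, and use $|\cdot|$ for the Euclidean norm.

Group $i$ has a training sample of size $n_i$, with empirical distribution $\widehat P_i$ and average $\widehat{\mathbb E}_i$.

**Definition 2.1 (Halfspace discrepancy).** For a labeled distribution $P$, let
$$D(P)=\sup_H\big|\mathbb E_P[y\,\mathbf 1_H(x)\,\tilde x]\big|,$$
where $H$ ranges over open and closed halfspaces, the empty set and the whole space.

Small discrepancy means that no single neuron receives a strong signal. It does not mean that the labels are noisy.

### 2.2 Models and Metrics

**Learning.** With $\sigma(z)=\max(z,0)$, the network is
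$$f(x)=\frac1m\sum_{j=1}^m s_ja_j\,\sigma(w_j\cdot\tilde x),\qquad w_j=(u_j,v_j,b_j)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R .$$
Here $s_j\in\{\pm1\}$ is the initial sign of the output weight $s_ja_j$. The trainable parameters are $\theta_j=(a_j,w_j)$.

Let $\ell(z)=\log(1+e^{-z})$ and $\rho(z)=-\ell'(z)$. We abbreviate $\rho(yf(x))$ to $\rho$. The objective is
$$\mathcal L=p_1\mathcal L_1+p_2\mathcal L_2,\qquad \mathcal L_i=\widehat{\mathbb E}_i\,\ell(yf(x)),\qquad p_1+p_2=1 .$$
Ordinary pooling has $p_i=n_i/(n_1+n_2)$. Other values correspond to reweighting.

A *gradient flow* is any absolutely continuous solution of $\dot\theta\in-m\,\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Solutions exist (Aubin & Cellina, 1984). For almost every $t$,
$$\dot w_j=a_jF_j,\qquad \dot a_j=w_j\cdot F_j,\qquad F_j=s_j\sum_i p_i\,\widehat{\mathbb E}_i[\rho\,y\,\zeta_j\,\tilde x].\tag{1}$$
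On the sample, $\zeta_j$ is a convex combination of indicators $\mathbf 1\{w\cdot\tilde x>0\}$ with $w$ arbitrarily close to $w_j$. The chain rule gives the standard identities
$$\frac{d}{dt}\big(a_j^2-|w_j|^2\big)=0,\qquad \dot{\mathcal L}=-\frac1m\sum_j|\dot\theta_j|^2 .\tag{2}$$

**Metrics.** The test error on group $i$ is $R_i(f)=P_i(yf(x)\le0)$. Let $\widehat f$ be the pooled network. Let $\widehat f_i$ be the network trained on group $i$ alone, using that group's features.

**Definition 2.2 (Bell & Sagun, 2023; Subramonian et al., 2025).** At a given training time, the expected and observed difficulty disparities are
$$EDD=|\mathbb E R_2(\widehat f_2)-\mathbb E R_1(\widehat f_1)|,\qquad ODD=|\mathbb E R_2(\widehat f)-\mathbb E R_1(\widehat f)| .$$
Bias is amplified when $ADD=ODD/EDD$ exceeds $1$.

**Definition 2.3 (Random initialization).** Fix a scale $\alpha>0$ and a ratio $b_0\in(0,1]$. Independently, draw each $s_j$ uniformly from $\{\pm1\}$, each input weight vector uniformly from the sphere of radius $\alpha$, and each $b_j$ uniformly from $[b_0\alpha,2b_0\alpha]$. Set $a_j=|w_j|$.

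## 3 Theoretical Analysis

**Assumptions.** Fix constants $\gamma\ge4$, $L\ge\sqrt{\gamma+1}$ and $\kappa,\nu\in(0,1)$.

**Assumption 3.1 (Data).** All training inputs satisfy $|\tilde x|\le L$, and the following hold.

1. Any two easy examples, possibly equal, satisfy $yy'\,x\cdot x'\ge\gamma$. Each easy class has $\widehat P_1$-mass at least $\kappa$.
2. $\widehat{\mathbb E}_2[\tilde x\tilde x^\top]\succeq\nu I_{d_2+1}$.
3. The norms of $\widehat{\mathbb E}_1[\mathbf 1_{y=1}\tilde x]$ and $\widehat{\mathbb E}_1[\mathbf 1_{y=-1}\tilde x]$ differ by at most $\alpha^2$. Moreover, $|\widehat{\mathbb E}_2x|\le\alpha^2$ and $|\widehat{\mathbb E}_2[y\tilde x]|\le\alpha^2$.

The third item holds with high probability for large i.i.d. samples if $P_1$ is invariant under $(x,y)\mapsto(-x,-y)$ and $P_2$ is centered with no linear signal. The samples themselves need not be symmetric.

**Assumption 3.2 (Initialization).** At time $0$, each sign is carried by at least $\nu m$ neurons, and $|w_j|\le a_j\le\alpha$. Each neuron satisfies at least one of the following.

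- **(a)** $w_j\cdot\tilde x\ge\nu\alpha$ on a set of easy examples with label $s_j$ and $\widehat P_1$-mass at least $\kappa$.
- **(b)** $b_j\ge\nu\alpha+2L|u_j|/\gamma$, and every closed halfspace through the origin has $\widehat P_1$-mass at least $\kappa$.

These conditions prevent neurons from dying on the easy group. Alternative (b) corresponds to the common practice of initializing ReLU biases at positive values. Alternative (a) places no sign condition on the bias.

We make predictions on the sets
$$\mathcal X_1=\{(x,y):x\in\mathbb R^{d_1},\ |\tilde x|\le L,\ yy'\,x\cdot x'\ge\gamma\text{ for every easy example }(x',y')\},$$
$$\mathcal X_2=\{x\in\mathbb R^{d_2}:|\tilde x|\le L\}.$$

### 3.1 Main Result: Fully Trained ReLU Networks

**Single Network Learned for Both Groups.**

**Theorem 3.1.** For every $p_1\in(0,1)$ there is $\alpha_0>0$, depending only on $L,\gamma,\kappa,\nu,p_1$, with the following property. Suppose that Assumptions 3.1 and 3.2 hold with $\alpha\le\alpha_0$, and that
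$$\frac{p_1}{p_2}\ \ge\ \frac{4L}{\kappa}\,D(\widehat P_2).\tag{3}$$
Then every gradient flow satisfies the following.

1. For all $t\ge T_1:=21L^2/(\nu\kappa p_1)$, every neuron is strictly active on all of $\mathcal X_2$. Thus $\widehat f$ is affine on $\mathcal X_2$. If $P_2$ has its inputs in $\mathcal X_2$, then
$$R_2(\widehat f)\ge\tfrac12-D(P_2).$$
2. As $t\to\infty$, this affine function converges to the logistic regression fit of the hard sample.
3. $\inf_{\mathcal X_1}y\widehat f(x)\to\infty$, at a rate bounded below in terms of $\alpha$ and the constants alone.

The proof is in Appendix A. To fit its own class of easy examples, a neuron raises its bias. Neurons of opposite signs cancel these increases in the output, so the hard group's loss offers little resistance. Condition (3) ensures that the biases grow faster than the hard group can move the weights $v_j$. Once every kink has left the hard group, the nonlinear part of its labels contributes no gradient. Most of the proof shows that no kink ever returns.

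**Corollary 3.1 (Irreversibility).** In the setting of Theorem 3.1, retraining the last layer at any time $t\ge T_1$ leaves the network affine on $\mathcal X_2$. The same holds if, at any sufficiently late time, the easy group is discarded and all parameters are trained on the hard group for arbitrarily long.

This contrasts with the spurious-correlation benchmarks of Kirichenko et al. (2023), where the useful features survive and last-layer retraining recovers them.

**Separate Network Learned for Each Group.** The easy group is learned alone by the first step of the same proof (see Appendix C). For the hard group, we consider the following family.

**Definition 3.1 (Orbit tasks).** Let $\Gamma$ be a finite group of orthogonal maps of $\mathbb R^{d_2}$, with $d_2\ge2$. Let $\chi:\Gamma\to\{\pm1\}$ be a surjective homomorphism. Let $|x_0|>1$, with $\chi=1$ on the stabilizer of $x_0$. The orbit task with cluster radius $\xi$ is the law of
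$$(gx_0+\xi\eta,\ \chi(g)),$$
where $g$ is uniform on $\Gamma$ and $\eta$ is independent and uniform on the unit ball.

Coordinate sign changes give XOR and every parity. Rotations give alternating labels on a circle.

**Theorem 3.2.** Fix $\Gamma,\chi,x_0$, any $\alpha>0$ and $b_0\in(0,1]$, and $\varepsilon>0$. There are $T,\xi_0>0$ with the following property. Let $P_2$ be the orbit task with $0<\xi\le\xi_0$, and train $\widehat f_2$ on i.i.d. samples from the random initialization. For each $t\ge T$,
$$\mathbb P\big(R_2(\widehat f_2)\le\varepsilon\big)\to1\qquad\text{as }m,n_2\to\infty .$$
If also $n_2/(m\log m)\to\infty$, the bound holds simultaneously for all $t\ge T$, with probability tending to one.

The proof is in Appendix B.

## 4 Bias Amplification

**Setup.** Fix $b_0\in(0,1]$ and put $r_0=3/b_0$. Let $k\ge2$ and $0\le\xi\le1/2$.

- The easy group has $d_1=1$, a uniform label $y$, and $yx$ uniform on $[r_0,r_0+\xi]$, independently of $y$.
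- The hard group has $d_2=2$. It is the orbit task with $2k$ equally spaced centers on the circle of radius $r_0$, alternating labels, and cluster radius $\xi$.

For small $\xi$, all clusters are disjoint, so the label is a deterministic function of the input. It is also independent of group membership.

**Corollary 4.1 (Unbounded amplification).** For every $p_1\in(0,1)$ and $\varepsilon>0$, there are $k,\alpha,T,\xi_0$ with the following property. Let $0<\xi\le\xi_0$, and use i.i.d. samples and the random initialization. For each $t\ge T$ and all sufficiently large $m,n_1,n_2$,
$$\mathbb ER_1(\widehat f_1)\le\varepsilon,\qquad \mathbb ER_2(\widehat f_2)\le\varepsilon,\qquad EDD\le\varepsilon,\qquad ODD\ge\tfrac12-\varepsilon .$$

A disparity of $1/2$ is the largest possible for a classifier that is no worse than chance on either group. The next result shows that the pooled network had adequate features before it was trained.

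**Proposition 4.1 (Frozen features).** In Corollary 4.1, $T$ and $\xi_0$ can be chosen so that the following also holds. If only the output weights are trained on the pooled data, then for each $t\ge T$ both test errors are at most $\varepsilon$, with probability tending to one as $m,n_1,n_2\to\infty$.

Both statements are proved in Appendix C.

## 5 Minority-Group Bias

Since $D(\widehat P_2)\le L$, condition (3) holds whenever $p_2\le\kappa p_1/(4L^2)$. Under Assumptions 3.1 and 3.2, a sufficiently small minority is therefore reduced to logistic regression whatever its discrepancy. This includes tasks as simple as XOR.

The harmed group need not be the minority. For the circle, $1/(2k)\le D(P_2)\le r_0/k$ when $\xi=0$. An easy group with a share of order $1/k$ thus suffices to cause collapse. This order cannot be lowered.

**Proposition 5.1 (Sharpness).** Take $r_0=3$, $\xi=0$, $k\ge12$ and $\widehat P_i=P_i$. For every $\alpha>0$, there is an initialization of width $2k$ satisfying Assumptions 3.1 and 3.2 with $(L,\gamma,\kappa,\nu)=(4,9,\frac12,\frac12)$ and with the following property. For every $p_1\in(0,1)$, some gradient flow from it has
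$$R_2(\widehat f)\le6k\,p_1/p_2\qquad\text{for all large }t .$$

The proof is in Appendix D. For this initialization, the error can be at most $\varepsilon$ when $p_1/p_2\le\varepsilon/(6k)$. By Theorem 3.1, it is at least $1/2-3/k$ when $p_1/p_2\ge96/k$ and $\alpha$ is small.

## 6 Conclusion

We have proved that an easy group can remove all of a network's nonlinearity on a hard group, although the two share no input feature. The resulting disparity can be maximal, and it survives increases in width, data and training time. Audits based on separate models or on frozen random features would both miss it.

Our results concern gradient flow, one hidden layer without an output bias, small initialization and disjoint features. Assumption 3.2 is substantive: a neuron that dies on the easy group may remain available to the hard group, and we make no claim in that case. We also do not claim that this mechanism explains the image experiments of Bell & Sagun (2023), in which the hard training examples are eventually fitted. Our theorems establish their hypothesis, in its most severe form, for a class of fully trained nonlinear networks.

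# Appendix

## A Proof of Theorem 3.1

The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $L,\gamma,\kappa,\nu,p_1$. We take $\alpha$ sufficiently small in terms of them. Differential statements hold almost everywhere.

Write $\langle\cdot\rangle=\frac1m\sum_j$ and $\langle\cdot\rangle_s=\frac1m\sum_{j:s_j=s}$. Put $z_j=(v_j,b_j)$ and
$$A=\langle a^2\rangle,\quad A_s=\langle a^2\rangle_s,\quad B_s=\langle ab\rangle_s,\quad N=\langle|v|^2\rangle^{1/2},\quad \beta=(W,B)=\langle s\,a\,z\rangle .$$
Thus $B=B_+-B_-$ and $|W|\le\sqrt A\,N$. By (1) and (2), $|w_j|\le a_j$ and $|\dot a_j|\le La_j$. Hence $a_j>0$ at all times, and $|f|\le LA$ on $\mathcal X_1$ and $\mathcal X_2$.

Let $\varphi(f)=\log(2\cosh(f/2))$. Then
$$\ell(yf)=\varphi(f)-yf/2,\qquad \rho y=y/2-\varphi'(f),\qquad 0<\varphi''\le1/4 .$$
Split the force as $F_j=g_j+s_jh_j$, where
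$$g_j=s_jp_1\widehat{\mathbb E}_1[\rho y\zeta_j\tilde x],\qquad h_j=p_2\widehat{\mathbb E}_2[(y/2-\varphi'(f))\zeta_j\tilde x].$$
Set $q_j=p_1\widehat{\mathbb E}_1[\rho\zeta_j]$ and $\mu_j(t)=\int_0^ta_jq_j$. Assumption 3.1 gives, at all times,
$$\frac d{dt}(s_jy\,u_j\cdot x)\ge\gamma\dot\mu_j\quad\text{on }\mathcal X_1,\qquad |g_j|\le Lq_j .\tag{4}$$

### A.1 The easy group captures every neuron

Let $\varepsilon_0\le\kappa p_1/(6L^3)$ be a constant, to be fixed in Lemma A.2. Let $T_2$ be the first time that $A=\varepsilon_0$. Since $A\le\alpha^2e^{2Lt}$, we have $T_2>T_1$.

**Lemma A.1.** Up to time $T_2$, $a_j\ge\nu\alpha/L$ and $L|h_j|\le q_j/2$. Between $T_1$ and $T_2$,
$$s_jy\,w_j\cdot\tilde x>0\ \text{ on }\mathcal X_1,\qquad w_j\cdot\tilde x\ge\mu_j/2-3L\alpha>0\ \text{ on }\mathcal X_2 .$$

*Proof.* Call a neuron awake if it is strictly active on easy examples of mass at least $\kappa$. This is an open condition, and it holds initially. Before $T_2$ we have $\rho\ge1/3$, so an awake neuron has $q_j\ge\kappa p_1/3$. By (3),
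$$L|h_j|\le Lp_2D(\widehat P_2)/2+L^3\varepsilon_0/4\le\kappa p_1/6\le q_j/2 .$$
The bias coordinate of $g_j$ lies in $[-q_j,q_j]$. Thus, while the neuron is awake,
$$\Big|\frac{db_j}{d\mu_j}\Big|\le\frac32,\qquad \frac{d}{d\mu_j}(s_jy\,w_j\cdot\tilde x)\ge\gamma-\frac32>1\quad\text{on }\mathcal X_1 .\tag{5}$$

Under alternative (a), the preactivations on the specified examples increase. They stay at least $\nu\alpha$, so the neuron stays awake.

Under alternative (b), $b_j\ge\nu\alpha$ until $\mu_j=L|u_j(0)|/\gamma$. During this period, the preactivation is at least $\nu\alpha$ on $\{u_j\cdot x\ge0\}$, which has mass at least $\kappa$. At its end, (4) puts the entire class $s_j$ in this set, and the argument for (a) takes over.

In both cases $a_j\ge|w_j|\ge\nu\alpha/L$. Therefore $\dot\mu_j\ge\nu\kappa p_1\alpha/(3L)$ and $\mu_j(T_1)\ge7L\alpha$.

All preactivations initially have absolute value at most $L\alpha$. By (5), the claimed inequality on $\mathcal X_1$ holds once $\mu_j\ge L\alpha$. From then on, the bias coordinate of $g_j$ equals $q_j$. So for $x\in\mathcal X_2$, the derivative of $w_j\cdot\tilde x$ in $\mu_j$ is at least $-3/2$ before $\mu_j=L\alpha$ and at least $1/2$ afterwards. Integrating gives the inequality on $\mathcal X_2$. ∎

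Whenever all neurons are strictly active on $\mathcal X_2$, we have $f(x)=\beta\cdot\tilde x$ there. All the $h_j$ then equal
$$h=(h_v,h_b)=-p_2\nabla\mathcal L_2(\beta),\qquad \mathcal L_2(\beta):=\widehat{\mathbb E}_2\,\ell(y\,\beta\cdot\tilde x).$$

### A.2 Growth to constant size

**Lemma A.2.** For a sufficiently small constant $\varepsilon_0$, we have $T_2\lesssim\log(1/\alpha)$. At time $T_2$, $a_j\asymp1$, $b_j\gtrsim1$ and $N\lesssim\alpha$. For all $t\ge T_2$,
$$s_jy\,u_j\cdot x\gtrsim|u_j|\gtrsim1\quad\text{on }\mathcal X_1 .\tag{6}$$

*Proof.* Put $F_s^0=\frac{p_1}2\widehat{\mathbb E}_1[\mathbf 1_{y=s}\tilde x]$ and $\lambda_s=|F_s^0|\ge\kappa p_1/2$. Between $T_1$ and $T_2$, Lemma A.1 gives $F_j=F_s^0+O(A+\alpha^2)$ for $s=s_j$.

The quantity $\psi_j=a_j+w_j\cdot F_s^0/\lambda_s$ lies in $[a_j,2a_j]$. By (1),
$$\frac d{dt}\log\psi_j=\lambda_s+O(A+\alpha^2).$$
The implicit constant does not depend on $\varepsilon_0$. Fix $\varepsilon_0$ so that the right side is at least $\lambda_s/2$. Exponential growth then gives $T_2\lesssim\log(1/\alpha)$ and $\int_{T_1}^{T_2}(A+\sqrt A)\lesssim1$.

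Since $|\lambda_+-\lambda_-|\le\alpha^2$ and $a_j(T_1)\asymp\alpha$, we obtain $a_j(t)\asymp\alpha e^{\lambda_+t}$ for every $j$. Thus $a_j(T_2)\asymp1$.

Before $T_2$, $|\dot a_j|\le2L\dot\mu_j$. Hence $\mu_j(T_2)\gtrsim1$, and Lemma A.1 at $x=0$ gives $b_j(T_2)\gtrsim1$. By (4), $s_jy\,u_j\cdot x\ge\gamma\mu_j-L\alpha$ and $|u_j|\le L\mu_j+\alpha$ at all times. This proves (6).

Finally, the centering assumptions give $|h_v|\lesssim\alpha^2+|W|$. Thus $\dot N\le\sqrt A|h_v|\lesssim AN+\alpha^2\sqrt A$ after $T_1$. Grönwall's inequality gives $N(T_2)\lesssim\alpha$. ∎

### A.3 Estimates in the affine regime

Let $J=[T_2,T_*)$ be the maximal interval on which all neurons remain strictly active on $\mathcal X_2$. We must prove that $T_*=\infty$.

On $J$ we have $b_j>|v_j|$. By (6), each neuron is active on its own easy class, and $a_j\gtrsim1$. Define
$$r_s=p_1\widehat{\mathbb E}_1[\rho\mathbf 1_{y=s}],\qquad r=r_++r_-,\qquad \tau(t)=\int_{T_2}^tr .$$

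Since $\varphi(f)\ge|f|/2$, Assumption 3.1 gives $\mathcal L_2(\beta)\ge(\nu/L-\alpha^2)|\beta|/2$. The function $\mathcal L_2$ is also smooth and strongly convex on bounded sets, with $|\nabla\mathcal L_2(0)|\le\alpha^2$. Its unique minimizer $\beta^*=(W^*,B^*)$ therefore satisfies $|\beta^*|\lesssim\alpha^2$. Because $\mathcal L\le\mathcal L(0)\le1$, on $J$ we have
$$|\beta|\lesssim1,\qquad Y:=\sqrt{\mathcal L_2(\beta)-\mathcal L_2(\beta^*)}\asymp|\beta-\beta^*|\asymp|h| .\tag{7}$$
Define the excess loss $\mathcal E=\mathcal L-p_2\mathcal L_2(\beta^*)\in(0,1]$, and put $\Lambda=1-\log\mathcal E$.

**Lemma A.3.** On $J$,
$$\dot{\mathcal E}\le-c\,\mathcal E^2,\qquad \int_{T_2}^t|h|^2\lesssim1,\qquad\int_{T_2}^t|h|\lesssim1+\tau,\tag{8}$$
$$A_+\asymp A_-\asymp\Lambda,\qquad e^{c\tau}\lesssim A\lesssim e^{C\tau},\tag{9}$$
$$N^2\lesssim\alpha^2(1+\tau).\tag{10}$$

*Proof.* **Dissipation.** Take $(x,y)\in\mathcal X_1$. A neuron of sign $-y$ has $u_j\cdot x<0<b_j$, so its activation is at most $b_j$. By (6),
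$$yf(x)\ge c\langle a\rangle_y-|B|\ge-C .\tag{11}$$
Thus $\rho\le\ell\lesssim\rho$ on the easy sample. It follows that $r\le\mathcal E\lesssim r+|h|^2\lesssim r+|h|$.

By (4), the $u$-component of $F_j$ has norm at least $\gamma q_j/L$. Also, $|h|\le|F_j|+Lq_j$ and $q_j\ge r_{s_j}$. Hence $|F_j|\gtrsim r_{s_j}+|h|$, and (2) gives
$$-\dot{\mathcal E}\gtrsim\min(A_+,A_-)\,(r+|h|)^2 .\tag{12}$$
Since $A_\pm\gtrsim1$, this proves the first two claims in (8).

**The total hard force.** From (1),
$$\dot\beta=(AI+\langle zz^\top\rangle)h+O(Ar),\qquad \dot A=2p_1\widehat{\mathbb E}_1[\rho\,yf]+2h\cdot\beta .\tag{13}$$
By (7), $Y$ is a Lipschitz function of $\beta$. The first identity gives $\dot Y\le-cA|h|+CAr$. The second, with (11), gives $\dot A\ge-C(r+|h|)$. Therefore
$$\frac d{dt}\frac YA\le-c|h|+Cr+C|h|^2 .$$
Integration proves the last claim in (8).

**The sizes of the two sign classes.** On easy class $s$ we have $yf\le LA_s$, so $\mathcal E\gtrsim e^{-LA_s}$. Hence $A_s\gtrsim\Lambda$. Then (12) gives $\dot\Lambda\gtrsim\Lambda\mathcal E\ge\Lambda r$, so $\Lambda\ge e^{c\tau}$.

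Splitting at $z=\Lambda$ shows that $z\rho(z)\le\Lambda\ell(z)+\Lambda e^{-\Lambda}$ for all real $z$. By (13),
$$\dot A\le4\Lambda\mathcal E+C|h|\le C(\dot\Lambda+|h|).$$
Thus $A\lesssim\Lambda+1+\tau\lesssim\Lambda$. The bound $\dot A\le C(Ar+|h|)$, together with (8), gives $A\lesssim e^{C\tau}$. This proves (9).

**The hard weights.** We have $\frac d{dt}N^2=2W\cdot h_v$. For every real $b$,
$$\widehat{\mathbb E}_2[(y/2-\varphi'(b+W^*\cdot x))x]=O(\alpha^2)$$
uniformly in $b$, by the centering assumptions. Consequently,
$$h_v=-p_2\widehat{\mathbb E}_2\big[(\varphi'(B+W\cdot x)-\varphi'(B+W^*\cdot x))x\big]+O(\alpha^2).$$
Monotonicity of $\varphi'$ and (7) give $(W-W^*)\cdot h_v\le C\alpha^2|h|$. Also $|W^*\cdot h_v|\lesssim\alpha^2|h|$. Now (10) follows from (8). ∎

### A.4 Neurons of one sign move together

Lemma A.3 controls averages. The next lemma controls each neuron, which makes the theorem uniform in width.

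**Lemma A.4.** On $J$, every neuron of sign $s$ satisfies
$$a_j\asymp\sqrt A,\qquad b_j=a_jB_s/A_s+O(\alpha),\qquad |v_j|\lesssim\alpha\sqrt{1+\tau}.\tag{14}$$

*Proof.* Let $\omega_j=w_j/a_j$, so $|\omega_j|\le1$. Take two neurons $j,k$ of sign $s$. By (1),
$$\frac d{dt}(a_ja_k-w_j\cdot w_k)=a_ja_k\,(F_j-F_k)\cdot(\omega_j-\omega_k).$$
On $[T_1,T_*)$, both neurons are active on the hard group and on easy class $s$. Hence
$$F_j-F_k=-p_1\widehat{\mathbb E}_1[\rho\mathbf 1_{y=-s}(\zeta_j-\zeta_k)\tilde x].$$
The subdifferential of $\sigma$ is monotone, so the derivative above is nonpositive. At $T_1$ we have $a_ja_k-w_j\cdot w_k\lesssim\alpha^2$. Therefore
$$|\omega_j-\omega_k|^2\le2(1-\omega_j\cdot\omega_k)\lesssim\frac{\alpha^2}{a_ja_k}.\tag{15}$$

The growth rate
$$\dot a_j/a_j=sp_1\widehat{\mathbb E}_1[\rho y\,\sigma(\omega_j\cdot\tilde x)]+s\,h\cdot\omega_j$$
is $(Lr+|h|)$-Lipschitz in $\omega_j$. Suppose that, up to some time, all ratios $a_j/a_k$ within a sign class stay within a factor $2$ of their values at $T_2$. Then $a_j\asymp\sqrt{A_s}$, and (9) and (15) give
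$$\Big|\frac d{dt}\log\frac{a_j}{a_k}\Big|\lesssim\alpha(r+|h|)e^{-c\tau}.$$
Split time into the sets where $l\le\tau<l+1$. By (8), the integral of the right side is at most $C\alpha\sum_{l\ge0}(l+2)e^{-cl}=O(\alpha)$. By continuity, the supposition holds throughout $J$. Thus $a_j\asymp\sqrt A$.

Let $\bar\omega_s=\langle a^2\omega\rangle_s/A_s$. By (15), $|w_j-a_j\bar\omega_s|\lesssim\alpha$. The bias coordinate of $\bar\omega_s$ is $B_s/A_s$, and its $v$-component has norm at most $N/\sqrt{A_s}$. Applying (10) completes the proof. ∎

### A.5 The biases stay large

**Lemma A.5.** On $J$, every neuron satisfies $b_j\gtrsim\sqrt{1+\tau}$.

*Proof.* Call the sign $s$ *clean* if all its neurons are strictly inactive on the easy examples of label $-s$. In that case, the bias coordinate of $g_j$ is $r_s$, and $w_j\cdot g_j\ge0$.

If $s$ is not clean, (6) shows that one of its neurons has $b_j\gtrsim|u_j|\gtrsim1$. Since $|v_j|<b_j$, (2) then gives $b_j\gtrsim a_j$. By (14),
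$$s\text{ is not clean}\quad\Longrightarrow\quad B_s\gtrsim A .\tag{16}$$
We can therefore fix $c_0>0$ such that $B_\pm(T_2)\ge4c_0$, and such that $s$ is clean whenever $B_s\le4c_0$.

**Bounded $\tau$.** Fix $K\ge1$ and consider the part of $J$ where $\tau\le K$. There $A\le C_K$ by (9), so $r\ge p_1\rho(LA)\ge1/C_K$. This part of $J$ thus has length bounded in terms of $K$. On it, $N+|W|\le C_K\alpha$.

Put $M=\min(B_+,B_-+B^*)$, so $M(T_2)\ge3c_0$. Suppose that $M\le3c_0$, and let $s$ attain the minimum. Then $s$ is clean and $s(B-B^*)\le0$. Since
$$h_b=-p_2(\varphi'(B)-\varphi'(B^*))+O(|W|+\alpha^2),$$
we have $sh_b\ge-C_K\alpha$. By (1),
$$\dot B_s=A_sr_s+\langle b\,(w\cdot g)\rangle_s+(A_s+\langle b^2\rangle_s)\,sh_b+s\,h_v\cdot\langle bv\rangle_s\ge-C_K\alpha .$$
Thus $\dot M\ge-C_K\alpha$ whenever $M\le3c_0$. For $\alpha$ small in terms of $K$, we conclude that
$$B_\pm\ge2c_0\qquad\text{whenever }\tau\le K .\tag{17}$$

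**Large $\tau$.** Let $J'$ be the maximal initial subinterval of $J$ on which $B_\pm>c_0$. The constants in this step do not depend on $K$. Put $Q=\langle b^2\rangle$.

If some sign $s$ is not clean, then (16) and (9) give $Q\ge B_s^2/A_s\gtrsim1+\tau$. Choose $c_1\in(0,2c_0]$ so that $Q>c_1\tau$ at all such times. If both signs are clean, then on $J'$,
$$\dot Q=2(r_+B_++r_-B_-)+2h_bB\ge2c_0r-C|h|^2-C\alpha^2|h| ,$$
where we used $|B|\lesssim|h|+\alpha^2$.

If $Q(t)<c_1\tau(t)$, integrate from the last earlier time at which $Q\ge c_1\tau$. Such a time exists because $\tau(T_2)=0$. By (8),
$$Q\ge c_1\tau-C-C\alpha^2(1+\tau)\ge c\tau-C\quad\text{on }J' .$$
By (14), $\sqrt Q\lesssim\max_sB_s/\sqrt A+\alpha$. Also $|B_+-B_-|\lesssim1$ and $A\gtrsim1$. Hence
$$\min_sB_s/\sqrt A\ge c\sqrt\tau-C\quad\text{on }J' .\tag{18}$$

Now fix $K$ so large that, for $\tau\ge K$, (18) implies both $\min_sB_s/\sqrt A\ge c\sqrt\tau/2$ and $B_\pm\ge2c_0$. Together with (17), this gives $B_\pm\ge2c_0$ throughout $J'$. Thus $J'=J$.

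For $\tau\le K$, (17) and $A\le C_K$ bound $B_s/\sqrt A$ from below. Therefore $B_s/\sqrt A\gtrsim\sqrt{1+\tau}$ on all of $J$, and (14) proves the lemma. ∎

### A.6 Completing the proofs

*Proof of Theorem 3.1.* Lemmas A.4 and A.5 give $b_j-L|v_j|\ge c$ on $J$. By continuity, $T_*=\infty$. With Lemma A.1, this proves strict activity on $\mathcal X_2$ for all $t\ge T_1$.

For an affine $f$ and $H=\{f>0\}$,
$$R_2(f)\ge\tfrac12-\tfrac12\big(\mathbb E_{P_2}[y\mathbf 1_H]-\mathbb E_{P_2}[y\mathbf 1_{H^c}]\big)\ge\tfrac12-D(P_2).$$
By (8), $\mathcal E\lesssim1/(1+t-T_2)$, so $\beta\to\beta^*$ by (7). Finally, (9), (11) and (14) give $yf\ge c\sqrt\Lambda-C$ on $\mathcal X_1$. This proves the last claim. ∎

*Proof of Corollary 3.1.* The first claim holds because every hidden feature is affine on $\mathcal X_2$.

For the second, discard the easy group at time $t_0$. While the neurons remain strictly active, (13) holds with $r=0$ and with weight one on the hard group. Thus $\dot Y\le-cA|h|$, and $|\dot a_j|,|\dot z_j|\le a_j|h|$.

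As long as also $\int_{t_0}^t|h|\le1$, we have $a_j\asymp\sqrt{A(t_0)}$. It follows that
$$\int_{t_0}^t|h|\lesssim\frac{Y(t_0)}{A(t_0)},\qquad |z_j(t)-z_j(t_0)|\lesssim\frac{Y(t_0)}{\sqrt{A(t_0)}} .$$
Both bounds tend to zero as $t_0\to\infty$. Since $b_j-L|v_j|\ge c$ at $t_0$, both conditions persist forever when $t_0$ is large. ∎

## B Proof of Theorem 3.2

We use the standard mean-field coupling (Chizat & Bach, 2018; Mei et al., 2018) and the fact that its limit inherits symmetries of the data (Hajjar & Chizat, 2023). In this appendix, $\xi\le1$, $L=|x_0|+2$, and $\langle\cdot\rangle$ denotes expectation over the initialization.

**The limit.** By (2), $a_j=|z_j|>0$ at all times. Consider
$$\dot z=|z|F(s,z;f),\qquad F(s,z;f)=s\,\mathbb E_{P_2}[\rho y\mathbf 1_{z\cdot\tilde x>0}\tilde x],\qquad f(x)=\langle s|z|\sigma(z\cdot\tilde x)\rangle .\tag{19}$$
For fixed $\xi>0$, the input has bounded support and bounded density. Therefore $P_2(|z\cdot\tilde x|\le\delta)\le C_\xi\delta$ for all unit vectors $z$.

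It follows that $z\mapsto|z|F(s,z;f)$ is Lipschitz, uniformly in $f$. The force is also Lipschitz in $f$ for the supremum norm on the support, and $|z(t)|\le3\alpha e^{Lt}$. Picard iteration gives a unique global solution of (19). Its population loss is nonincreasing.

Fix a time horizon. Couple each finite-width neuron $z_j$ with the solution $\bar z_j$ of (19) that has the same initialization. Two errors tend to zero in probability.

- The network formed from the independent $\bar z_j$ converges to $f$, uniformly in time and on the support. This follows from the law of large numbers and equicontinuity.
- The difference $(\widehat{\mathbb E}_2-\mathbb E_{P_2})[\rho(yf')\,y\mathbf 1_H\tilde x]$ tends to zero uniformly over halfspaces $H$ and over functions $f'$ with a fixed bound on their size and Lipschitz constant. To see this, take a finite net of such functions and apply the uniform law of large numbers for halfspaces.

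The second statement also covers the convex combinations $\zeta_j$ in (1), because the population force is continuous at $z\ne0$. Grönwall's inequality now gives $\max_j|z_j-\bar z_j|\to0$. Hence $\widehat f_2\to f$ in probability, uniformly on the support and on bounded time intervals, for every choice of gradient flow.

**The limit learns.** The initialization and (19) are invariant under $(s,v,b)\mapsto(\chi(g)s,gv,b)$. By uniqueness, $f(gx)=\chi(g)f(x)$. All cluster centers therefore have the same margin.

Set
$$G(z)=\mathbb E_{P_2}[y\sigma(z\cdot\tilde x)],\qquad M(t)=\mathbb E_{P_2}[yf]=\langle|z|\,sG(z)\rangle .$$
On $[0,T]$, the Lipschitz constant of $f$ is bounded independently of $\xi$. Thus $yf=M+O_T(\xi)$ on the support, and $F=\rho(M)s\nabla G+O_T(\xi)$. Using $z\cdot\nabla G=G$, we obtain
$$\frac d{dt}\,sG(z)\ge-O_T(\xi),\qquad \dot M=\rho(M)\big\langle G^2+|z|^2|\nabla G|^2\big\rangle+O_T(\xi).\tag{20}$$

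Let $G_0$ be the function $G$ for $\xi=0$. Each center $x$ contributes a nonzero jump to $\nabla G_0$ across the hyperplane $z\cdot\tilde x=0$. These hyperplanes are distinct. They meet the open cone $\{b_0|v|<b<2b_0|v|\}$, because $d_2\ge2$ and $|x_0|>b_0$.

So $G_0$ does not vanish identically on this cone. By homogeneity and continuity, there are $\delta,q>0$ such that $sG_0(z(0))\ge2\delta$ with probability at least $q$.

Choose $M_*>1$ with $\ell(M_*-1)\le\varepsilon/2$, and put
$$T=\frac{2M_*}{q\delta^2\rho(M_*)} .$$
We have $|G-G_0|\le\xi|z|$. For small $\xi$, (20) therefore keeps $sG\ge\delta$ up to time $T$ on an event of probability at least $q$. Decreasing $\xi$ further gives $\dot M\ge q\delta^2\rho(M_*)/2$ while $M\le M_*$ and $t\le T$.

Since $M(0)=0$, it reaches $M_*$ by time $T$. At that moment all margins are at least $M_*-1$, again for small $\xi$. The population loss is then at most $\varepsilon/2$, and it remains so.

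**Conclusion.** Classification error is at most the logistic loss divided by $\log2$. This proves the claim at each fixed $t\ge T$.

For the uniform claim, the training loss at $T$ is at most $\varepsilon/2+o(1)$ in probability, and it is nonincreasing. In fixed dimension, the network class has VC dimension $O(m\log m)$ (Bartlett et al., 2019). Uniform convergence of classification errors completes the proof. ∎

## C Proofs of Corollary 4.1 and Proposition 4.1

*Proof of Corollary 4.1.* Condition on the perturbation $\xi\eta$. A halfplane then selects consecutive centers. Along any such arc,
$$\Big|\sum_l(-1)^l\Big|\le1,\qquad\Big|\sum_l(-1)^le^{\mathrm il\pi/k}\Big|\le\frac1{\cos(\pi/2k)}\le\sqrt2 .$$
Hence
$$D(P_2)\le\frac{\sqrt2\,r_0+\xi+1}{2k}\le\frac{r_0}k .$$
Moreover, $\mathbb E_{P_2}x=0$, $\mathbb E_{P_2}[y\tilde x]=0$ and $\mathbb E_{P_2}[\tilde x\tilde x^\top]\succeq I$.

Take
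$$L=\tfrac43r_0,\qquad\gamma=r_0^2,\qquad\kappa=\tfrac13,\qquad\nu=b_0/27,\qquad k>\max(2,\ 16r_0^2p_2/p_1,\ 2r_0/\varepsilon).$$
Since $2L/\gamma=8b_0/9$, the random initialization satisfies the bias inequality in Assumption 3.2(b), with $3\alpha$ in place of $\alpha$. By the ordinary and uniform laws of large numbers, the remaining assumptions and (3) hold with probability tending to one. The support of $P_1$ lies in $\mathcal X_1$.

Fix $\alpha$ small. On this event, Theorem 3.1 gives $R_1(\widehat f)=0$ and $R_2(\widehat f)\ge1/2-\varepsilon/2$, after a time independent of $m,n_1,n_2,\xi$.

For $\widehat f_1$, the proof of Lemma A.1 applies with $p_1=1$ and $h_j=0$. It gives $s_jy\,w_j\cdot\tilde x>0$ on $\mathcal X_1$ after a bounded time. With $h_j=0$, this quantity has derivative at least $(\gamma-1)\dot\mu_j\ge0$ at all times. Hence $R_1(\widehat f_1)=0$ from then on.

For $\widehat f_2$, apply Theorem 3.2 with $\varepsilon/2$. Taking expectations proves the corollary. ∎

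*Proof of Proposition 4.1.* Let $(x_l,y_l)$ be the $2k+2$ labeled points of the two groups at $\xi=0$. The hyperplanes $w\cdot\tilde x_l=0$ are distinct. Each meets the interior of the cone generated by the support of the initialization.

The functions $w\mapsto\sigma(w\cdot\tilde x_l)$ are therefore linearly independent under the initialization law. Inverting their Gram matrix gives a bounded function $\psi$ on its support with
$$\mathbb E_w[\psi(w)\sigma(w\cdot\tilde x_l)]=2y_l\quad\text{for all }l .$$
For small $\xi$, the network with output weights $\psi(w_j)$ has margin at least $1$ on both supports, with probability tending to one.

The loss is convex in the output weights. The usual gradient-flow bound, with comparator $\lambda\psi(w_j)$, gives
$$\mathcal L(t)\le\ell(\lambda)+C(1+\lambda^2)/t\qquad\text{for every }\lambda>0 ,$$
where $C$ does not depend on $m,n_1,n_2,\xi$.

At fixed $t$, the energy identity bounds $\frac1m\sum_ja_j^2$. The predictor thus has bounded size and Lipschitz constant, so its population and training losses differ by $o(1)$ in probability. Choose $\lambda$, and then $T$, so that the displayed bound is at most $\varepsilon\min(p_1,p_2)/2$ for $t\ge T$. Both test errors are then at most $\varepsilon$ with probability tending to one. ∎

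## D Proof of Proposition 5.1

Index the hard points and the neurons by $j\in\mathbb Z_{2k}$. The point $x_j$ has angle $j\pi/k$ and label $(-1)^j$. Set $s_j=(-1)^j$, and consider parameters of the form
$$a_j=a,\qquad u_j=s_ju,\qquad v_j=v\,x_j/3,\qquad b_j=b .$$

This subspace is the fixed set of a finite orthogonal symmetry group of the loss. One generator rotates the circle by $\pi/k$, reverses the easy coordinate and shifts the neuron index. The other reflects the circle and the index. Averaging a subgradient over this group shows that the convex set $\partial\mathcal L$ meets the subspace at each of its points. The restricted inclusion is upper semicontinuous with nonempty compact convex values, so some gradient flow remains in the subspace.

Along this flow, all hard margins equal $M=aG(z)$, where $z=(v,b)$ and
$$G(v,b)=\frac1{2k}\sum_j(-1)^j\sigma\big(3v\cos(j\pi/k)+b\big).$$
The two easy margins are also equal. By (1),
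$$\dot z=a\big(p_2\rho(M)\nabla G+(0,g_b)\big),\qquad |g_b|\le p_1 ,$$
with a subgradient in place of $\nabla G$ at a kink.

Choose an odd $l$ with $\vartheta=l\pi/k\in[2\pi/3,5\pi/6]$, and put $\delta=\pi/(2k)$. Start with $u=0$, $a=|z|=\alpha$, and $z$ on the ray
$$b=-3v\cos\vartheta,\qquad v>0 .$$
Then $b\ge\alpha/2$, so the assumptions hold with the stated constants.

On this ray, the kink of neuron $0$ passes through $x_{\pm l}$. Summing the geometric series gives, on its two sides,
$$\nabla G=\pm\frac1{2k}\Big(\frac{3\cos(\vartheta\mp\delta)}{\cos\delta},\ 1\Big).$$
The upper signs apply where $x_{\pm l}$ are inactive. The cosines of $\vartheta$ and $\vartheta\pm\delta$ are negative. So the inner product of $\nabla G$ with $(3\cos\vartheta,1)$ is at least $1/(2k)$ on the inactive side and at most $-1/(2k)$ on the active side.

While $p_2\rho(M)>2kp_1$, the preactivation at $x_l$ is therefore pushed toward zero from both sides, and $z$ stays on the ray. There
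$$G(z)=\frac{3v}{2k}\sin\vartheta\tan\delta=c_k|z|\qquad\text{with }c_k>0 .$$

By (4), $u\ge0$. Since $b>0$, each neuron is active on its own easy point. The easy residuals are equal, so $g_b\ge0$. Consequently,
$$\frac d{dt}|z|^2\ge2a\,p_2\rho(M)c_k|z|,\qquad a\ge|z|,\qquad M\ge c_k|z|^2 .$$
Thus $|z|$ grows exponentially until $p_2\rho(M)\le2kp_1$, which must occur in finite time.

At that time $M\ge0$, so $\mathcal L_2=\ell(M)\le2\rho(M)$. The easy margins equal $\frac a2\big(\sigma(b+3u)-\sigma(b-3u)\big)\ge0$, so $\mathcal L_1\le\log2$. Hence $\mathcal L\le(4k+1)p_1$. The loss is nonincreasing, so at all later times
$$R_2(\widehat f)\le\frac{(4k+1)p_1}{p_2\log2}\le\frac{6k\,p_1}{p_2}.\qquad∎$$
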